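\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{mainresult}{Main Result}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\SW}{\mathrm{SW}}

\title{Pay-as-Bid with One Refund:\\
A Short Proof of the Willy Wonka Revenue Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auction is \emph{not obviously manipulable (NOM)} if no lie improves a
bidder's best case or her worst case. Archbold, de Keijzer and Ventre state
that an $\alpha$-approximate allocation function yields a NOM auction whose
revenue is at least $\alpha(1-1/\tau)$ times the optimal welfare, where $\tau$
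is the largest number of winners. We give a short direct proof under the two
conditions on which their argument relies: every bundle on offer can be awarded
in an allocation with $\tau$ winners, and every bid can be forced to lose.
Neither condition can be deleted. One mechanism and one family of bid profiles
handle binary and general outcome spaces together, with no characterisation
lemmas and no maximal-in-range assumption. We also determine the optimal ratio
for downward-closed feasible sets, correct the characterisation of NOM auctions
for binary allocation, and lower the frugality ratio against the second-best
solution from $2$ to $1$ for binary procurement with no indispensable agent.
\end{abstract}

\section{Introduction}

A mechanism designer has to choose an outcome from the reports of selfish
agents. Strategyproofness protects the designer against every profitable lie,
including lies that an agent could find only by reasoning through the other
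agents' reports one case at a time. Troyan and Morrill \cite{TM20} proposed a
weaker requirement for agents who do not reason in this way. Such an agent looks
at the best and the worst outcome of each report, and a mechanism is \emph{not
obviously manipulable (NOM)} if neither is improved by lying.

This relaxation matters for revenue. In the prior-free setting, strategyproof
auctions for digital goods cannot guarantee a constant fraction of the optimal
welfare as revenue \cite{GHKSW06}. Archbold, de Keijzer and Ventre \cite{AKV24}
give NOM auctions with the guarantee $\alpha(1-1/\tau)$, where $\alpha$ is the
approximation ratio of a given allocation function and $\tau$ is the largest
number of winners it selects. This bound is their Main Result~2, stated formally
in their Theorems~1 and~2, and it is the subject of the present paper.

\medbreak
\textbf{Related Work.}
NOM is a counterpart to the obvious strategyproofness of Li \cite{Li17}. Troyan
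and Morrill \cite{TM20} show that pay-as-bid auctions are obviously manipulable.
Shinozaki \cite{Shi23} characterises NOM among efficient, individually rational
package assignment rules without subsidies, and shows that a slight modification
of pay-as-bid is NOM. The allocation functions that admit NOM payments are
studied through cycle monotonicity in \cite{AKV23}.

The closest work is \cite{AKV24} itself. It calls a profile on which a bid wins
for free a \emph{golden ticket}, a profile on which it loses a \emph{wooden
spoon}, and an auction in which every bid has both a \emph{Willy Wonka
mechanism}. Its auctions are pay-as-bid, except that the lowest winner pays
nothing when there are $\tau$ winners. We take from that paper the use of such
profiles to certify NOM, the amount of revenue to give up, and the averaging
inequality that bounds this amount. We know of no other proof of its revenue
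bound.

De Keijzer, Sch\"afer, Tsikiridis and Ventre \cite{KSTV25} construct explicit
tickets and spoons for budget-feasible procurement. They observe that the
tickets of different agents can collide at the top of the domain, which is
harmless there because the top type has nothing to gain. They also let a win at
the worst possible price stand in for a loss, as we do, and they characterise
NOM by thresholds.

\medbreak
\textbf{Our Contribution.}
The route in \cite{AKV24} passes through four lemmas and two mechanisms, treating
binary and general outcome spaces separately, and it leaves the existence of the
golden tickets as an assertion. We replace this route with one mechanism and a
proof of four short paragraphs that uses no lemma. Everyone pays her bid, and the
$\tau$-th largest payment is refunded to one bidder. To check a bidder's
incentives we let $\tau-1$ others bid a common amount $t$. Her best case is
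approached as $t$ rises towards the highest possible value $h$.

\begin{mainresult}[informal]
Suppose that every bundle on offer can be awarded in an allocation with at least
$\tau$ winners, and that every bid below $h$ can be forced to lose. Then any
$\alpha$-approximate allocation function yields a NOM auction that is
$\alpha(1-1/\tau)$-competitive.
\end{mainresult}

Writing the refund as an order statistic removes the test on the size of the
winning set. On our profiles every bidder can have a favourite bundle at the
same time, so the shape of the outcome space is irrelevant and the allocation
function need not be maximal-in-range. Keeping $t$ below $h$ removes any
dependence on tie-breaking.

We stress that Theorems~1 and~2 of \cite{AKV24} are false if read literally. Our
two conditions are missing from their statements. The second is a standing
assumption of that paper, and its mechanisms are obviously manipulable whenever
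the first fails. Even under both conditions those mechanisms can be manipulable
by a bidder of value exactly $h$. We therefore prove their bound, with the same
constant, for a slightly different mechanism. Section~\ref{sec:limits} gives the
counterexamples, together with a matching upper bound.

\begin{mainresult}[informal]
For a downward-closed feasible set the best competitive ratio of a deterministic
NOM auction is $1-1/\tau^*$, where $\tau^*$ is the largest integer such that
every bidder can receive each of her non-empty bundles in an allocation with at
least $\tau^*$ winners.
\end{mainresult}

The other two headline results of \cite{AKV24} are not needed for any of this,
but they can be settled just as briefly. Section~\ref{sec:binary} corrects the
characterisation for binary allocation. Section~\ref{sec:frugal} adapts the
refund rule to procurement and removes the factor $2$ from the frugality bound.

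\begin{mainresult}[informal]
For binary procurement with no indispensable agent there is a NOM auction that
pays at most the cost of the second-best solution.
\end{mainresult}

\section{Preliminaries}

\textbf{General setup.}
We work in the model of \cite{AKV24}. There are $n$ bidders and a finite set
$\mc A$ of feasible allocations. An allocation $A$ gives bidder $i$ a bundle
$A_i$. She \emph{loses} if $A_i=\emptyset$ and \emph{wins} otherwise. A type, or
a bid, assigns a value in $[0,h]$ to each of her bundles, with value $0$ for
$\emptyset$; here $h>0$ is fixed. In a \emph{binary} setting each bidder has one
non-empty bundle, so bids are numbers and allocations are sets of winners. We
call $\mc A$ \emph{downward-closed} if replacing a bundle by $\emptyset$ always
preserves feasibility.

\medbreak
\textbf{Auctions.}
An auction deterministically maps a bid profile $\bs b$ to an allocation $A$ and
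payments $p_1,\dots,p_n$. Bidder $i$ with type $v_i$ then has utility
$u_i(\bs b;v_i)=v_i(A_i)-p_i$. Auctions must be individually rational and make no
positive transfers, that is, $0\le p_i\le b_i(A_i)$.

Write $\SW(A,\bs b)=\sum_i b_i(A_i)$ and
$W^*(\bs b)=\max_{A\in\mc A}\SW(A,\bs b)$. The latter is also the optimal revenue
of a seller who knows the types. An allocation function $a$ is
\emph{$\alpha$-approximate} if $\SW(a(\bs b),\bs b)\ge\alpha W^*(\bs b)$ for all
$\bs b$. An auction is \emph{$\beta$-competitive} if
$\sum_i p_i\ge\beta W^*(\bs b)$ for all $\bs b$.

\medbreak
\textbf{Incentive compatibility.}
An auction is \emph{NOM} if for every bidder $i$, type $v_i$ and bid $b_i$,
\begin{align}
\sup_{\bs b_{-i}}u_i(v_i,\bs b_{-i};v_i)
  &\ge\sup_{\bs b_{-i}}u_i(b_i,\bs b_{-i};v_i),\label{eq:best}\\
\inf_{\bs b_{-i}}u_i(v_i,\bs b_{-i};v_i)
  &\ge\inf_{\bs b_{-i}}u_i(b_i,\bs b_{-i};v_i).\label{eq:worst}
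\end{align}

\section{Revenue Maximisation}

\subsection{General outcome spaces}

Let $a$ be an $\alpha$-approximate allocation function, $0<\alpha\le1$, with
values in a set $\mc R\subseteq\mc A$. Let $\tau\ge2$ be an integer. (For
$\tau=1$ the bound is zero and is met by giving away a fixed allocation.) For a
bid $b_i$ put $m(b_i)=\max_{A\in\mc R}b_i(A_i)$. Our two conditions are as
follows.
\begin{itemize}
\item[(G)] If an allocation in $\mc R$ gives a bidder a non-empty bundle, then
some allocation in $\mc R$ with at least $\tau$ winners gives her that bundle.
\item[(S)] For each bidder $i$ and bid $b_i$ with $m(b_i)<h$ there is a profile
$\bs b=(b_i,\bs b_{-i})$ such that $i$ loses in $a(\bs b)$ and in every
allocation of $\mc R$ with strictly greater welfare on $\bs b$.
\end{itemize}
Fix in advance a list $\mc L\subseteq\mc R$ with one allocation as in (G) for each
such bidder and bundle. In a binary setting $|\mc L|\le n$.

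\begin{mechanism}[Pay-as-bid with one refund]\label{mech:refund}
On input $\bs b$:
\begin{enumerate}
\itemsep0em
\item Output an allocation $A$ of greatest welfare in $\{a(\bs b)\}\cup\mc L$,
preferring $a(\bs b)$ in a tie.
\item Charge each bidder $j$ the amount $x_j=b_j(A_j)$. Let $r$ be the $\tau$-th
largest of $x_1,\dots,x_n$, counted with multiplicity.
\item Refund $r$ to the first bidder with $x_j=h$ or, if there is none, to the
first bidder with $x_j=r$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:main}
If \emph{(G)} and \emph{(S)} hold, then Mechanism~\ref{mech:refund} is NOM and
$\alpha(1-1/\tau)$-competitive.
\end{theorem}

\begin{proof}
\emph{Revenue.} The refunded bidder has $x_j\ge r$, so $0\le p_j\le x_j$ for all
$j$. At least $\tau$ of the $x_j$ are at least $r$, so the revenue is
\[
\sum_j x_j-r\;\ge\;\Bigl(1-\frac1\tau\Bigr)\sum_j x_j
\;\ge\;\alpha\Bigl(1-\frac1\tau\Bigr)W^*(\bs b).
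\]

\emph{The profiles.} A bidder who wins nowhere in $\mc R$ always has utility $0$.
Fix any other bidder $i$ and a bid $b_i$, and let $m=m(b_i)$. By (G), some
$B\in\mc L$ has $b_i(B_i)=m$ and at least $\tau-1$ winners other than $i$. For
$0\le t<h$, extend $b_i$ to a profile $\bs b^t$ in which $\tau-1$ of these winners
bid $t$ on every non-empty bundle and the remaining bidders bid zero. Then $B$
gives every bidder the highest value she can get in $\mc R$. The allocation $A$
lies in $\mc R$ and has at least the welfare of $B$, so it does the same. Listing
$i$ first and these $\tau-1$ bidders next, we get
\[
x=(m,\underbrace{t,\dots,t}_{\tau-1},0,\dots,0)
\qquad\text{and}\qquad r=\min\{m,t\}.
\]

\emph{Best case.} Let $b_i$ be her type. No report gives her utility above $m$,
so \eqref{eq:best} is immediate if $m=0$. If $0<m<t<h$, then on $\bs b^t$ nobody
has $x_j=h$ and she alone has $x_j=r$. If $m=h$, then she alone has $x_j=h$. In
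both cases she receives the refund, so her truthful utility is $\min\{m,t\}$.
This tends to $m$ as $t\uparrow h$, which proves \eqref{eq:best}.

\emph{Worst case.} Let $b_i$ be any report. If $m<h$, she loses on the profile
given by (S). If $m=h$, she pays $h$ on $\bs b^0$. In both cases her utility is
at most $0$ whatever her type. Truthful utility is never negative, which proves
\eqref{eq:worst}.
\end{proof}

To recover the bounds of \cite[Theorems~1 and~2]{AKV24}, let $\mc R$ be the image
of $a$ in the binary case. In the general case that paper takes $a$ to be
\emph{maximal-in-range}, meaning that it maximises welfare over a fixed range,
and we let $\mc R$ be this range. In both cases let $\tau$ be the largest number
of winners in $\mc R$. Condition (S) follows from the standing assumption in
\cite{AKV24} that the feasible set ensures the wooden spoons, so that each bid
must lose on some profile in any $\alpha$-approximate allocation. For
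maximal-in-range $a$, it asks only that $a$ itself lets each bid below $h$ lose.
Condition (G) is necessary for the mechanisms of \cite{AKV24} to be NOM, as we
show in Section~\ref{sec:limits}. For maximal-in-range $a$ and this $\tau$,
Mechanism~\ref{mech:refund} has the same allocation and revenue as theirs on
every profile, and only the recipient of the refund can differ.

Condition (S) fails for digital goods when $a$ serves everyone. For such
settings \cite{AKV24} suggests adding wooden spoons by hand, without giving a
construction. The profiles $\bs b^t$ provide one, since a bidder who pays nothing
can be turned away at no cost.

\begin{corollary}\label{cor:down}
If \emph{(G)} holds and $\mc A$ is downward-closed, then there is a NOM auction
that is $\alpha(1-1/\tau)$-competitive.
\end{corollary}

\begin{proof}
Let $E=\{h-h/k: k=1,2,\dots\}$, and note that $h\notin E$. Run
Mechanism~\ref{mech:refund} and, if $\max_j x_j\in E$, withdraw the bundle of
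every bidder whose final payment is zero. The payments are unchanged. The
best-case argument stands if we let $t\uparrow h$ outside $E$. In the worst case,
a bid with $m=h$ still pays $h$ on $\bs b^0$. A bid with $m<h$ pays zero on
$\bs b^t$ for $t\in E\cap(m,h)$, and therefore loses.
\end{proof}

\subsection{Limits of the guarantee}\label{sec:limits}

Assume that some feasible allocation has a winner, and let $\tau^*\ge1$ be the
largest $\tau$ for which (G) holds with $\mc R=\mc A$. The next proof begins with
the underbidding argument of \cite{AKV24}.

\begin{theorem}\label{thm:upper}
No NOM auction is $\beta$-competitive for $\beta>1-1/\tau^*$. If $\mc A$ is
downward-closed, then some NOM auction is $(1-1/\tau^*)$-competitive.
\end{theorem}

\begin{proof}
Choose a bidder $i$ and one of her non-empty bundles $X$ such that every feasible
allocation giving her $X$ has at most $\tau^*$ winners. Let $v_i$ be $h$ on $X$
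and $0$ elsewhere, and consider a $\beta$-competitive NOM auction with $\beta>0$.
If she bids $\varepsilon v_i$ with $0<\varepsilon<1$ and the others bid zero, then
the revenue is positive, so she receives $X$ and pays at most $\varepsilon h$.
Hence by \eqref{eq:best}, for each $\delta\in(0,h)$ there is a profile on which
she bids $v_i$, receives $X$ and pays at most $\delta$. Let $Y\le(\tau^*-1)h$ be
the total that the others bid there for the bundles they receive. Then
\[
\beta\le\frac{\delta+Y}{h+Y}\le\frac{\delta}{h}+1-\frac1{\tau^*},
\]
and we let $\delta\downarrow0$. The second claim is trivial for $\tau^*=1$.
Otherwise apply Corollary~\ref{cor:down} to an optimal $a$, with $\mc R=\mc A$
and $\tau=\tau^*$.
\end{proof}

\textbf{Condition (G) cannot be deleted.}
Let $\mc A=\{\{1,2\},\{3,4,5\}\}$ and let $a$ be optimal. Every bid loses when the
bidder's partners bid $0$ and her rivals bid $h$. The largest winning set has
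size $3$, so the statement in \cite{AKV24} promises the ratio $2\alpha/3$ for
$\alpha$ arbitrarily close to $1$. But $\tau^*=2$, so no NOM auction exceeds $1/2$.

\medbreak
\textbf{The original mechanisms need (G).}
Suppose that (G) fails for bidder $i$ and bundle $X$, where $\tau$ is the largest
number of winners in $\mc R$, and let $v_i$ be $h$ on $X$ and $0$ elsewhere. The
mechanisms of \cite{AKV24} waive a payment only when there are $\tau$ winners, so
her truthful utility is always $0$. Bidding $v_i/2$ against zero bids wins $X$ and
gives her at least $h/2$, in violation of \eqref{eq:best}. Thus (G) excludes no
instance on which those mechanisms are NOM.

\medbreak
\textbf{The top bid needs priority.}
The text before Theorem~1 of \cite{AKV24} takes each bid to be the unique lowest
winning bid on some profile with $\tau$ winners. This is impossible for the bid
$h$. For example, let $\mc A=\{\{1,2\},\{3,4\}\}$, and waive the payment of the
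lowest winner, breaking ties towards the smaller index. Bidder~2 with value $h$
then always has truthful utility $0$, whereas bidding $h/2$ can give her at least
$h/2$. This is the reason for the first clause of step~3.

\subsection{Binary allocation}\label{sec:binary}

Main Result~1 of \cite{AKV24} says that an auction with positive welfare and
revenue guarantees is NOM if and only if it is a Willy Wonka mechanism. The
``only if'' direction needs amending. Apply Corollary~\ref{cor:down} to digital
goods, where $\mc A=2^{\{1,\dots,n\}}$, with $\tau=n\ge2$ and $a$ serving
everyone. The auction is NOM and $(1-1/n)$-competitive, yet when bidder~2 bids
$h$ she never loses and never wins for free. The correct statement involves
limits and a threshold, and is the analogue for goods of the characterisation in
\cite{KSTV25}. Let $K_i$ be the set of bids with which $i$ never loses, and let
$P_i(b)$ be the supremum of her payments when she bids $b$.

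\begin{proposition}\label{prop:char}
Consider a binary setting in which each bidder wins in some feasible allocation.
A $\beta$-competitive auction with $\beta>0$ is NOM if and only if, for each
bidder $i$,
\begin{itemize}
\itemsep0em
\item[(a)] for every positive bid, the infimum of the prices at which it wins is
$0$; and
\item[(b)] either $K_i=\emptyset$, or $P_i$ takes a constant value $\theta_i$ on
$K_i$ and $(\theta_i,h]\subseteq K_i$.
\end{itemize}
In such a NOM auction every bid below $\beta h$ loses on some profile.
\end{proposition}

\begin{proof}
Against zero bids, a bid $b>0$ must win and pay between $\beta b$ and $b$. So the
supremum of the utility of type $v$, over all reports and profiles, is $v$. Thus
\eqref{eq:best} says that her truthful supremum is $v$. This is automatic for
$v=0$ and is (a) for $v>0$.

A report outside $K_i$ has worst-case utility at most $0$, and exactly $0$ if it
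is truthful, so it cannot violate \eqref{eq:worst}. A report $b\in K_i$ has
worst-case utility $v-P_i(b)$. Hence \eqref{eq:worst} holds if $K_i=\emptyset$.
Otherwise put $\theta_i=\inf_{K_i}P_i$. Then \eqref{eq:worst} says that each type
$v$ has truthful worst-case utility at least $v-\theta_i$. This means
$P_i(v)=\theta_i$ for $v\in K_i$ and $v\le\theta_i$ for $v\notin K_i$, which is
(b).

Finally, suppose that (b) holds and $K_i\ne\emptyset$. Individual rationality gives
$K_i\subseteq[\theta_i,h]$. Together with (b) this gives $h\in K_i$, and so
$\theta_i=P_i(h)\ge\beta h$.
\end{proof}

It follows that (S) cannot be deleted from Theorem~\ref{thm:main}, even if the
mechanism is changed. For $\mc A=\{\emptyset,\{1,\dots,n\}\}$ condition (G) holds
with $\tau=n$. But the revenue is zero whenever a positive bid loses, so no NOM
auction has a positive ratio.

\section{Frugal Procurement}\label{sec:frugal}

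Now each agent has a cost in $[0,h]$, and the auction hires a set in
$\mc A\subseteq2^{\{1,\dots,n\}}$. A hired agent must be paid at least her bid,
and her utility is her payment minus her cost. The other agents have utility
zero. As in \cite{AKV24}, we assume that each agent is omitted from some feasible
set. If $\emptyset\in\mc A$ we can hire nobody and pay nothing, so assume
otherwise. There are then at least two feasible sets. The refund becomes a bonus,
and the bid $0$ takes over the role of the bid $h$.

\begin{mechanism}[Pay-as-bid with one bonus]\label{mech:bonus}
On input $\bs b$:
\begin{enumerate}
\itemsep0em
\item Hire a cheapest inclusion-minimal feasible set $S$. Let $C$ be its reported
cost, and let $C'\ge C$ be the least reported cost of a feasible set other than
$S$.
\item Choose $k\in S$ with $b_k=0$ or, if there is none, with the highest bid in
$S$.
\item Pay $\min\{h,\,b_k+C'-C\}$ to $k$, and pay the other members of $S$ their
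bids.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:frugal}
If $\emptyset\notin\mc A$ and each agent is omitted from some feasible set, then
Mechanism~\ref{mech:bonus} is NOM and pays at most $C'$ in total.
\end{theorem}

\begin{proof}
Each hired agent is paid between her bid and $h$, and the total is at most
$C+(C'-C)$.

For \eqref{eq:best}, let $i$ have cost $c$. No report gives her more than $h-c$.
We may assume that $c<h$ and that she lies in a minimal feasible set $T$, since
otherwise her utility is never positive. Let her bid $c$, let the rest of $T$ bid
a small $t>0$, and let everyone else bid $h$. Then $T$ costs $c+(|T|-1)t<h$. By
minimality every other feasible set contains an agent outside $T$, so $S=T$ and
$C'\ge h$. If $c=0$ she alone bids zero. If $c>0$ and $t<c$, nobody bids zero and
she is the unique highest bidder in $T$. So $k=i$, and she is paid at least
$h-(|T|-1)t$. Her utility tends to $h-c$ as $t\downarrow0$.

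For \eqref{eq:worst}, let all the others bid zero. A positive bid loses, because
some feasible set omits $i$. A zero bid is paid nothing, because $C'=0$. So every
report can give utility at most $0$, while truthful utility is never negative.
\end{proof}

The benchmark in \cite{AKV24} is the least cost strictly above the optimum.
Whenever it is defined it is at least $C'$, so the frugality ratio against it is
at most $1$.

\section{Conclusion}

Under (G) and (S), the bound $\alpha(1-1/\tau)$ follows from one refund and one
family of profiles. For downward-closed feasible sets the same family supplies the
wooden spoons and yields the optimal ratio $1-1/\tau^*$.

We leave two questions open. What is the optimal ratio when the feasible set is
not downward-closed and (S) fails? Also, Mechanism~\ref{mech:refund} calls $a$
only once, but it needs the list $\mc L$, which may be hard to compute. What can
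be guaranteed in polynomial time if $a$ is the only access to the feasible set?

\end{document}
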